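# The Optimal Accuracy of Distributed $k$-median and $k$-means in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large datasets are usually clustered by leaving the points on their machines and exchanging short summaries. We determine how accurate this approach can be for $k$-median and $k$-means in a general metric space, when the centers must be input points. Summaries that lose only a factor $1+\epsilon$ are known, but their size is exponential in the doubling dimension. Coresets of dimension-free size lose a factor $2$ for $k$-median and $4$ for $k$-means.

We prove that, for every fixed $k\ge2$, each problem has a sharp threshold $\rho$. Every ratio above $\rho$ is attained with polylogarithmic communication per machine, and also in a constant number of MapReduce rounds with local memory $O(n^\delta)$. Every ratio below $\rho$ requires $\Omega(n)$ bits, regardless of rounds and running time. The threshold is the value of an explicit extremal problem and is computable to any precision. It equals $3/2$ for $2$-median and $5/2$ for $2$-means. For every $k\ge2$ it lies in $[1.5,1.55)$ and $[2.5,2.9)$, respectively.

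## 1 Introduction

Center-based clustering describes a dataset by a few representatives and groups each item with the nearest one. When the data are spread over many machines, as in MapReduce, moving them is expensive. One would like to find the representatives while communicating far less than the input.

We study the two most common objectives. Given $n$ points $P$ from a metric space and an integer $k$, the task is to choose $S\subseteq P$ with $|S|\le k$ that minimizes $\sum_{x\in P}d(x,S)^z$. The case $z=1$ is *$k$-median* and the case $z=2$ is *$k$-means*.

A summary of $P$ has two jobs. It must estimate the cost of every solution, and it must contain good centers. Random sampling does the first job in every metric space. The second is harder, because a good center may be an unremarkable point on the machine that stores it. Taking the centers from the sample loses a factor $2^z$.

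Mazzetto, Pietracaprina and Pucci [20] identified this loss as the gap between distributed and sequential accuracy, and removed it in spaces of small doubling dimension $D$. Their summaries have size proportional to $(1/\epsilon)^{O(D)}$. A general metric space can have $D=\Theta(\log n)$, and then the bound says nothing. This leaves two questions. Can the gap be closed in every metric space? If not, how large is it? This paper answers both.

### 1.1 Related work

Ene, Im and Moseley [14] obtained a constant-factor approximation for metric $k$-median in a constant number of MapReduce rounds. Sampling-based coresets [9, 16] can be computed in a distributed fashion [4], and give ratio $2^z+\epsilon$ when the final instance is solved exactly. The algorithms of [20] turn any sequential $\alpha$-approximation into a 3-round $(\alpha+O(\epsilon))$-approximation, with local memory $O(n^{2/3}k^{1/3}(c/\epsilon)^{2D}\log^2n)$. Recent work removes the dependence of the local memory on $k$, with constant-factor guarantees in Euclidean spaces [13] and bicriteria guarantees in doubling spaces [5].

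Known lower bounds concern the first job of a summary, or the cost of coordinating many machines. They bound the size of coresets [12], and show that $L$ machines must exchange $\Omega(Lk)$ bits by message passing [8]. Neither rules out a $(1+\epsilon)$-approximation with polylogarithmic communication per machine. Closer to our lower bound is that of McGregor and Vu [21] for maximum coverage in data streams.

In the sequential setting, $k$-median has a polynomial-time $(1+2/e+\epsilon)$-approximation [22], which builds on [6]. In time $f(k,\epsilon)n^{O(1)}$, Cohen-Addad et al. [11] achieve $1+2/e+\epsilon$ for $k$-median and $1+8/e+\epsilon$ for $k$-means. Under Gap-ETH, these ratios are tight when the candidate centers form a separate set. Anand and Lee [1] showed that the version with $S\subseteq P$ is easier, by giving a parameterized $1.546$-approximation for $k$-median.

### 1.2 Our contribution

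We define a constant $\rho_z(k)$ by an extremal problem about matrices of probability distributions (Definition 2.3). The definition does not refer to algorithms or communication. For fixed $k\ge2$ and a fixed target ratio $c$, we obtain the following picture.

| Target ratio | One message per machine | With interaction |
|---|---|---|
| $c>2^z$ | polylogarithmic per machine | polylogarithmic per machine |
| $\rho_z(k)<c<2^z$ | $\Omega(n)$ bits in total | **polylogarithmic per machine** |
| $c<\rho_z(k)$ | $\Omega(n)$ bits in total | **$\Omega(n)$ bits in total** |

The two entries in bold are our main results. The others follow from standard arguments.

**Upper bound (Theorem 3.5).** We give a $(\rho_z(k)+\epsilon)$-approximation for every metric space. For fixed $k$, $\epsilon$ and $\delta$, it runs in $O(1/(\epsilon\delta^2))$ MapReduce rounds, or in $O(1/(\epsilon\delta))$ streaming passes, with memory $O(n^\delta)$. The number of rounds does not depend on $k$.

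**Lower bound (Theorem 4.2).** No protocol with $o(n)$ communication attains a ratio below $\rho_z(k)$. The bound is unconditional, and it persists when the input is partitioned at random. In terms of the doubling dimension it reads $2^{\Omega(D)}$. Hence the exponential dependence on $D$ in [20] is necessary, already for $k=2$.

**The threshold (Lemma 2.4).** We show that $\rho_1(2)=3/2$ and $\rho_2(2)=5/2$. For all $k\ge2$,
$$1.5\le\rho_1(k)<1.55,\qquad 2.5\le\rho_2(k)<2.9 .$$
Run on one machine, our algorithm is a $2.9$-approximation for $k$-means in time $f(k)n^{1+o(1)}$. The best parameterized ratio that we know of in the literature is $1+8/e\approx3.94$ [11].

The results have three limitations. We do not obtain a closed form for $\rho_z(k)$ when $k\ge3$. The memory of our algorithm is exponential in a polynomial of $k/\epsilon$. Finally, the lower bound counts communication, so it does not cover MapReduce algorithms that repeatedly reshuffle the whole input.

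Both bounds come from one idea. With little communication, the machines can find points that resemble each optimal center separately. They cannot find $k$ points that complement one another as the optimal centers do. The constant $\rho_z(k)$ measures the loss from replacing correlated centers by independent ones.

Characterizations by an extremal gap are familiar from constraint satisfaction [15, 23]. Our algorithm guesses leaders and radii as in [11]. It collects candidates by Clarkson's reweighting [10], using the large multipliers of [3] and an averaging argument like that of [2]. The main new step applies the container method of Kleitman and Winston [18] to violations of the triangle inequality. This reduces an arbitrary instance to exactly the structure used in the lower bound, which in turn generalizes the construction of [21].

**Organization of the paper.** Section 2 fixes the models, defines the threshold and estimates it. Section 3 presents the algorithm. Section 4 proves the matching lower bound. Section 5 lists open problems.

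## 2 Preliminaries

Throughout, $z\in\{1,2\}$, $k\ge2$, and $P$ is a multiset of $n\ge4$ points from a metric space with distance $d$. For a set $X$ with weights $w$, let $\mathrm{cost}_X(S)=\sum_{x\in X}w_x\,d(x,S)^z$. A *solution* is a nonempty set $S\subseteq P$ with $|S|\le k$, and $\mathrm{opt}$ is the least value of $\mathrm{cost}_P(S)$ over all solutions. We assume $0<\epsilon\le1/10$. Logarithms are in base 2, and "with high probability" means with probability $1-O(1/n)$.

In a *protocol*, $P$ is divided among $L$ machines. In each round the machines send messages to a coordinator, which answers with a broadcast. At the end the coordinator outputs a solution. The *communication* is the total length of all messages, with each broadcast counted once. A point occupies one word, and anyone who holds two points can compute their distance. A protocol is *one-way* if the coordinator never answers.

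A MapReduce algorithm is measured by its rounds, the local memory of a reducer, and the aggregate memory. The algorithms of [20] are protocols in the above sense. A streaming algorithm with $R$ passes and $s$ bits of memory gives a protocol with $O(RLs)$ bits.

**Definition 2.1.** A weighted set $C\subseteq X$ is an *$\epsilon$-coreset* of a weighted set $X\subseteq P$ if $|\mathrm{cost}_C(S)-\mathrm{cost}_X(S)|\le\epsilon\,\mathrm{cost}_X(S)$ for every solution $S$. A set $E\subseteq P$ is a *centroid set of ratio $c$* if it contains a solution $S$ with $\mathrm{cost}_P(S)\le c\cdot\mathrm{opt}$.

Moving each center of $S$ to its nearest point of $X$ multiplies $\mathrm{cost}_X(S)$ by at most $2^z$ [20, Lemma 2.6]. We also use Chen's sampling construction.

**Lemma 2.2 ([9]).** *Let $X\subseteq P$ have weights at least $1$ and total weight at most $n$. From $X$ alone, one can compute in polynomial time a weighted subset of size $(k\log n/\epsilon)^{O(1)}$ which is an $\epsilon$-coreset of $X$ with probability $1-n^{-3}$. Its weights are at least $1$ and have the same total as those of $X$.*

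Chen's analysis treats each set of centers separately and ends with a union bound. It therefore applies to all the at most $n^k$ solutions, including those not contained in $X$. A union of coresets is a coreset of the union. So, by merging and reducing along a tree with accuracy $\Theta(\epsilon/\log n)$ per level [17], we get an $\epsilon$-coreset of $P$ with one message per machine, or in one streaming pass.

We now define the threshold. Informally, a template describes $k$ types of random centers and several classes of points to be served. Its entries are the distributions of the distance between a center of a given type and a point of a given class.

**Definition 2.3.** A *$k$-template* $\mathcal T$ has $k$ *types* $i\in[k]$ and a finite set $H$ of *classes*, with weights $\omega_h>0$. For each type $i$ and class $h$ it specifies the law of a random variable $X_{ih}$ with finitely many values, all positive.

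Let $a_{ih}$ be the least value of $X_{ih}$. In the complete bipartite graph on $[k]\cup H$, give the edge $ih$ length $a_{ih}$. Let $\Delta(v,v')$ be the least length of a walk from $v$ to $v'$ with *at least two edges*. A walk may repeat vertices and edges.

* The *correlated cost* is $\mathrm{cor}(\mathcal T)=\sum_h\omega_h\phi_h$, where
$$\phi_h=\min\Big\{\sum_{i,u}x_{iu}u^z\;:\;0\le x_{iu}\le\Pr[X_{ih}=u],\ \sum_{i,u}x_{iu}=1\Big\}.\tag{1}$$
* A *plan* is a sequence $\pi\in([k]\cup H)^k$. Each entry makes an *offer* to a class $h$. A class $h'$ offers $\Delta(h,h')$. A type $i$ offers $\min\{X,\Delta(h,i)\}$, where $X$ is a fresh independent copy of $X_{ih}$. Let $\psi_h(\pi)$ be the expected $z$-th power of the least offer. The *independent cost* is $\mathrm{ind}(\mathcal T)=\min_\pi\sum_h\omega_h\psi_h(\pi)$.

The *threshold* is $\rho_z(k)=\sup_{\mathcal T}\mathrm{ind}(\mathcal T)/\mathrm{cor}(\mathcal T)$, taken over all $k$-templates.

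**Lemma 2.4.** *For every $k\ge2$ we have $\rho_z(k)\ge(1+2^z)/2$, with equality for $k=2$. Moreover, $\rho_1(k)<1.55$ and $\rho_2(k)<2.9$.*

*Proof.* **Lower bound.** For $k=2$, take one class $h$ of weight $1$, and let $X_{1h}$ and $X_{2h}$ be uniform on $\{1,3\}$. Then $\mathrm{cor}=1$, $\Delta(h,h)=2$ and $\Delta(h,i)=3$. A plan with two, one or no types costs $(3+3^z)/4$, $(1+2^z)/2$ or $2^z$, respectively. The minimum is $(1+2^z)/2$.

For larger $k$, add a class of weight $1$ for each type $i\ge3$. Let the entry between this class and type $i$ be the constant $\gamma$, and let all other new entries be $1/\gamma$. As $\gamma\to0$, a plan of bounded cost must spend one entry on each new type or its class, while $\mathrm{cor}\to1$. The bound follows.

**Upper bounds.** Fix a template, and let $h_i$ be a class minimizing $a_{ih}$. For every class $h$ we have $\Delta(h,h_i)\le2a_{ih}$ and $\Delta(h,i)\le3a_{ih}$.

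Fix $h$ and an optimal solution of (1), and put $x_i=\sum_ux_{iu}$. Ignore the types with $x_i=0$. For the others, put $c_i=\sum_ux_{iu}u^z/x_i$. Then $c_i\ge a_{ih}^z$ and $\phi_h=\sum_ix_ic_i$. When a copy of $X_{ih}$ takes the value $u$, declare it a *hit* with probability $x_{iu}/\Pr[X_{ih}=u]$. A hit has probability $x_i$, and given a hit the expectation of $X_{ih}^z$ is $c_i$.

For $k=2$, the plan $(1,h_2)$ has $\psi_h\le x_1c_1+2^zx_2c_2$, and the plan $(h_1,2)$ satisfies the symmetric bound. The average of the two bounds is $\phi_h(1+2^z)/2$, for every $h$.

For general $k$ we use the random choice of Anand and Lee [1], with a different analysis. Independently for each $i$, let the $i$-th entry be $h_i$ with probability $p$, and $i$ otherwise. Set $Y_i=2^zc_i$ in the first case. In the second case, set $Y_i=c_i$ on a hit and $Y_i=3^zc_i$ otherwise. Conditioned on these outcomes, the expected $z$-th power of the least offer is at most $\min_iY_i$. By the weighted AM–GM inequality,
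$$\mathbb E\min_iY_i=\int_0^\infty\prod_i\Pr[Y_i>s]\,ds\le\sum_ix_i\int_0^\infty\Pr[Y_i>s]^{1/x_i}\,ds=\sum_ix_ic_i\,\kappa(x_i),$$
where
$$\kappa(x)=1+(2^z-1)\big(1-(1-p)x\big)^{1/x}+(3^z-2^z)\big((1-p)(1-x)\big)^{1/x}.$$
Hence $\rho_z(k)\le\sup_{0<x\le1}\kappa(x)$.

The series for $\ln(1-x)/x$ shows that both powers in $\kappa$ are log-concave. Replacing their logarithms by the tangents at a point gives a convex upper bound on $\kappa$. It suffices to evaluate this bound at the ends of an interval:

| $z$ | $p$ | Interval | Tangent point | Bounds at the two ends |
|---|---|---|---|---|
| 1 | 0.2 | $[0,0.35]$ | 0.30 | 1.548, 1.549 |
| 1 | 0.2 | $[0.35,1]$ | 0.40 | 1.548, 1.483 |
| 2 | 0.3 | $[0,0.43]$ | 0.40 | 2.881, 2.899 |
| 2 | 0.3 | $[0.43,1]$ | 0.46 | 2.898, 2.856 |

This proves the lemma. ∎

## 3 Centroid set construction in MapReduce

Our algorithms start by computing an $\epsilon$-coreset $C$ of $P$, of size $m=(k\log n/\epsilon)^{O(1)}$. Its weights $w_j$ are at least $1$ and sum to $n$. We condition on the success of this step. The coordinator can now evaluate every solution, and what remains is to find a small centroid set.

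### 3.1 A first approach: one-way protocols

The coreset itself is a centroid set of ratio $2^z+O(\epsilon)$. Without interaction nothing better is possible.

**Proposition 3.1.** *A one-way protocol attains ratio $2^z+O(\epsilon)$ with $(k\log n/\epsilon)^{O(1)}$ words per machine. For fixed $k$ and $c<2^z$, a one-way protocol that attains ratio $c$ with probability $2/3$ needs $\Omega(n)$ bits.*

*Proof.* For the upper bound, output the solution contained in $C$ that minimizes $\mathrm{cost}_C$.

For the lower bound, take points $f_1,\dots,f_N$ and disjoint groups $G_1,\dots,G_N$ of $M$ points each. Let $f_u$ be at distance $1$ from all points of $G_u$, and let all other distances be $2$. The first machine holds a subset of the $f$'s. The second holds one group $G_u$, together with $k-1$ points so remote that every $c$-approximate solution contains them.

If $f_u$ is present, then $\mathrm{opt}\le M+2^zN$. A solution without $f_u$ costs at least $2^z(M-1)$. Let $M$ be a large constant multiple of $N$. Then a $c$-approximate solution contains $f_u$ exactly when $f_u$ is present. This solves the index problem, whose one-way complexity is $\Omega(N)$ [19]. ∎

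### 3.2 Confining the optimal centers

Let $U$ be the least value of $\mathrm{cost}_C(S)$ over solutions $S\subseteq C$. Then $(1-\epsilon)\mathrm{opt}\le U\le2^z(1+\epsilon)\mathrm{opt}$. If $U=0$ we have an optimal solution. Otherwise put $\xi=\epsilon(U/n)^{1/z}$, and call the numbers $\xi(1+\epsilon)^s$, for integers $s\ge0$, *grid values*.

For $f\in P$ and $j\in C$, let $\langle f,j\rangle$ be the least grid value that is at least $d(f,j)+\xi$. A *pair* $(j,u)$ consists of a point $j\in C$ and a grid value $u$. Two pairs $(j,u)$ and $(j',u')$ are *compatible* if
$$d(j,j')\le u+u',\qquad u\le(1+\epsilon)\big(u'+d(j,j')\big),\qquad u'\le(1+\epsilon)\big(u+d(j,j')\big).\tag{2}$$
By the triangle inequality, the pairs $(j,\langle f,j\rangle)$ of a single point $f$ are mutually compatible.

For the analysis, fix an optimal solution. Keep the centers that are nearest to some point of $C$, and repeat them as needed to get a list $o_1,\dots,o_k$. By Minkowski's inequality,
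$$V:=\sum_{j\in C}w_j\min_i\langle o_i,j\rangle^z\le(1+O(\epsilon))\,\mathrm{opt},\qquad V^{1/z}\le2U^{1/z}.$$
Let $\ell_i\in C$ minimize $\langle o_i,j\rangle$, and let $r_i$ be the minimum. Since all weights are at least $1$, we have $r_i\le2U^{1/z}$. So there are $O(\epsilon^{-1}\log(n/\epsilon))$ possible values of $r_i$.

The *leaders* $\ell_i$ and *radii* $r_i$ determine the quantities
$$b_{ij}=r_i+d(\ell_i,j),\qquad b_j=\min_ib_{ij},\qquad Z=\sum_jw_jb_j^z .$$
From (2) and $r_i\le\langle o_i,j\rangle$ we get
$$b_{ij}/3\le\langle o_i,j\rangle\le2b_{ij},\qquad\text{and hence}\qquad Z\le9V.\tag{3}$$
Let $A_i^0$ be the set of pairs $(j,u)$ with $b_{ij}/3\le u\le2b_{ij}$. For each $j$ it contains at most $\lambda=1+\lceil\log_{1+\epsilon}6\rceil$ pairs.

We also need a distribution $\sigma$ on $C$, of the kind used in sensitivity sampling [16]. Let $i(j)$ be an index attaining $b_j$, and let $W_i$ be the total weight of the points with $i(j)=i$. Set
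$$s_j=\frac{w_jb_j^z}{Z}+\frac{w_j}{W_{i(j)}},\qquad\sigma_j=\frac{s_j}{\sum_{j'}s_{j'}} .$$
Note that $\sum_js_j\le k+1\le2k$. The *mass* of a pair $(j,u)$ is $\sigma_j$, so $A_i^0$ has total mass at most $\lambda$. Finally, for a sufficiently large absolute constant $c_0$, put
$$Q=\lceil c_0(k/\epsilon)^4\rceil,\qquad\eta=1/(10k\lambda Q^2).$$

The following procedure shrinks a set $A$ of pairs until it has few incompatibilities. It is steered by a set $\Phi$ of pairs, and it uses a fixed order on pairs.

> **Algorithm 1:** $\texttt{Confine}(A,\Phi)$
>
> 1. While some pair of $A$ is incompatible with pairs of $A$ of total mass greater than $\eta$:
>    * let $e$ be the first such pair;
>    * if $e\in\Phi$, delete from $A$ all pairs incompatible with $e$;
>    * otherwise, delete $e$ from $A$.
> 2. Return $A$.

**Lemma 3.2.** *For each $i$ there is a set $\Phi_i\subseteq A_i^0$ with $|\Phi_i|\le\lambda/\eta$ such that $A_i=\texttt{Confine}(A_i^0,\Phi_i)$ has the following properties.*

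*(a) $A_i$ contains $(j,\langle o_i,j\rangle)$ for every $j\in C$.*

*(b) If $j$ and $j'$ are drawn independently from $\sigma$, then $A_i$ contains incompatible pairs $(j,u)$ and $(j',u')$ with probability at most $\lambda\eta$.*

*Proof.* Let $\Theta=\{(j,\langle o_i,j\rangle):j\in C\}$, which is contained in $A_i^0$ by (3). Run the procedure with $\Phi=\Theta$. The pairs of $\Theta$ are mutually compatible, so none of them is deleted.

Let $\Phi_i$ consist of the pairs of $\Theta$ that were selected as $e$. Each of them caused the deletion of mass greater than $\eta$, so $|\Phi_i|\le\lambda/\eta$. The run with $\Phi=\Phi_i$ is identical to the run with $\Phi=\Theta$. This proves (a).

For (b), fix $j$. By the stopping condition, each of its at most $\lambda$ pairs in $A_i$ is incompatible with pairs of mass at most $\eta$. ∎

A *guess* specifies, for each $i$, a leader, a radius, and a set $\Phi_i\subseteq A_i^0$ of at most $\lambda/\eta$ pairs. The guess constructed above is the *correct* one. We write $K$ for any quantity bounded by $(\log n)^{(k/\epsilon)^{O(1)}}$. There are at most $K$ guesses, and a machine that knows $C$ can list them.

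Each guess determines the sets $A_i$ and the families
$$F_i=\{f\in P:(j,\langle f,j\rangle)\in A_i\text{ for all }j\in C\}.$$
A machine can test its own points for membership in $F_i$. Guesses with an empty family are discarded. For the correct guess, $o_i\in F_i$ for every $i$.

### 3.3 Collecting the candidates

Fix a guess, and let $y=(y_1,\dots,y_k)$, where $y_i$ is a distribution on $F_i$. For $j\in C$, let $\phi_j(y)$ be the value of (1) for the variables $\langle f,j\rangle$ with $f\sim y_i$. Put $\mathrm{val}(y)=\sum_jw_j\phi_j(y)$.

Encode a point $f\in F_i$ by the indicator vector of its pairs, which has at most $m\lambda$ coordinates. Then $\mathrm{val}(y)$ depends on $y_i$ only through the mean of this vector. By Carathéodory's theorem, the support of $y_i$ can be reduced to $m\lambda+1$ points without changing the value.

For nonempty sets $R_i\subseteq F_i$, minimizing $\mathrm{val}(y)$ over distributions supported on these sets is the linear program
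$$\mathrm{LP}(R)=\min\Big\{\sum_{j,i,f}w_jx_{ifj}\langle f,j\rangle^z:\ \sum_{f\in R_i}y_{if}=1\ \ \forall i,\quad\sum_{i,f}x_{ifj}=1\ \ \forall j,\quad0\le x_{ifj}\le y_{if}\Big\}.$$
Dualizing the second group of constraints gives
$$\mathrm{LP}(R)=\max_{v\in\mathbb R^C}\Big(\sum_jv_j-\sum_i\max_{f\in R_i}\Gamma_v(f)\Big),\qquad\Gamma_v(f)=\sum_j\max\{0,\,v_j-w_j\langle f,j\rangle^z\}.\tag{4}$$

Let $t\ge2^{1/\epsilon}$ be a parameter, and put $T=\lceil\epsilon^{-1}\log_tn\rceil$. Each point has a *priority* in each family that contains it, initially $1$. For all guesses in parallel, the following steps are repeated $T$ times.

1. For each $i$, form $R_i$ from $\Theta(tm\lambda\log n)$ independent draws from $F_i$, with probabilities proportional to the priorities.
2. Compute an optimal $y$ for $\mathrm{LP}(R)$, with supports of size at most $m\lambda+1$, and an optimal $v$ in (4).
3. Call $f\in F_i$ a *violator* if $\Gamma_v(f)>\max_{f'\in R_i}\Gamma_v(f')$. Multiply the priority of every violator in $F_i$ by $t$.

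The output $E$ is the union of $C$ and of the supports of all the distributions computed in Step 2. Thus $|E|\le K$.

**Lemma 3.3.** *With high probability, some iteration of the correct guess computes $y$ with $\mathrm{val}(y)\le(1+O(\epsilon))V$.*

*Proof.* The function $\Gamma_v$ is linear in the encoding of $f$. So the violators in $F_i$ form a subset that is cut out by a halfspace and is disjoint from $R_i$. Halfspaces cut out $n^{O(m\lambda)}$ subsets of $F_i$. By a union bound, with high probability $R_i$ meets every such subset that carries more than a $1/t$ fraction of the priority. Hence the total priority of each family at most doubles in each iteration.

If $o_i$ is a violator in $F_i$ in $e_i$ iterations, then $t^{e_i}\le2^Tn$. Therefore
$$e_i\le T/\log t+\log_tn\le2\epsilon T .$$
Assign each $j\in C$ to an index $i$ that minimizes $\langle o_i,j\rangle$, and split $V=\sum_iV_i$ accordingly. By averaging, there is an iteration in which the indices $i$ with $o_i$ a violator have $\sum V_i\le2\epsilon V$.

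In that iteration, add $o_i$ to $R_i$ for every other index $i$. This does not change the objective of (4) at $v$, so it does not decrease $\mathrm{LP}(R)$.

The enlarged program has the following integral solution. Take $o_i$ if it was added, and an arbitrary $f\in R_i$ otherwise. In the latter case, (3) gives $\langle f,j\rangle\le2b_{ij}\le6\langle o_i,j\rangle$ for every $j$. Thus $\mathrm{LP}(R)\le(1+72\epsilon)V$. ∎

### 3.4 From templates to solutions

We now compare the best solution in $E$ with $\mathrm{val}(y)$. The distributions $y_i$ define a template. The difficulty is that a short walk in this template need not correspond to a short distance in $P$, because its edges may come from different points of a family. Lemma 3.2(b) excludes this on a sample of $C$.

**Theorem 3.4.** *With high probability, $E$ is a centroid set of ratio $\rho_z(k)+O(\epsilon)$.*

*Proof.* Fix the correct guess and the solution $y$ given by Lemma 3.3. The sampling below is used only in the analysis.

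**A sensitivity bound.** For a random solution $S$, put $g(j)=\mathbb E\,d(j,S)^z$ and $G=\sum_jw_jg(j)$. If $i(j')=i(j)$, then $d(j,j')\le b_j+b_{j'}$, and so $g(j)\le3\big(g(j')+b_j^z+b_{j'}^z\big)$. Averaging over all such $j'$ with weights $w_{j'}$ gives $g(j)\le3b_j^z+3(G+Z)/W_{i(j)}$. Hence $w_jg(j)\le3(G+Z)s_j$, and
$$w_jg(j)/\sigma_j\le6k(G+Z).\tag{5}$$
Using only type $i(j)$ in (1) shows that $\phi_j(y)\le(2b_j)^z$. So we also have $w_j\phi_j(y)/\sigma_j\le8kZ$.

**The template.** Draw $j_1,\dots,j_Q$ independently from $\sigma$. Define a template $\mathcal T$ with one class $h$ for each draw. Its weight is $\omega_h=w_{j_h}/(Q\sigma_{j_h})$, and $X_{ih}=\langle f,j_h\rangle$ with $f\sim y_i$.

A plan $\pi$ defines a random solution $S_\pi\subseteq E$. A class entry $h$ contributes the point $j_h$, and a type entry $i$ contributes an independent draw from $y_i$. Define $g_\pi$ and $G_\pi$ as above, with the expectation taken over these last draws only.

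We claim that the following three events hold together with positive probability.

* (E1) For every $i$ and all classes $h\ne h'$, any two pairs $(j_h,u)$ and $(j_{h'},u')$ of $A_i$ are compatible.
* (E2) $\mathrm{cor}(\mathcal T)\le\mathrm{val}(y)+\epsilon Z$.
* (E3) For every plan $\pi$, $\ G_\pi\le\sum_{h\notin\pi}\omega_hg_\pi(j_h)+\epsilon(G_\pi+Z)$.

By Lemma 3.2(b), (E1) fails with probability at most $Q^2k\lambda\eta=1/10$.

The quantity $\mathrm{cor}(\mathcal T)$ is a sum of $Q$ independent terms in $[0,8kZ/Q]$, and its mean is $\mathrm{val}(y)$. By Hoeffding's inequality, (E2) fails with probability $\exp(-\Omega(\epsilon^2Q/k^2))$.

For (E3), fix a plan as a sequence of indices, and condition on the at most $k$ draws that it names. This fixes $g_\pi$ and $G_\pi$. The sum in (E3) has mean at least $(1-k/Q)G_\pi$. Its terms are independent, and by (5) they lie in $[0,6k(G_\pi+Z)/Q]$. So the inequality fails with probability $\exp(-\Omega(\epsilon^2Q/k^2))$. There are $(k+Q)^k$ plans, and the claim follows if $c_0$ is large enough.

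Fix a sample for which the three events hold.

**Walks bound true distances.** For any two classes $h$ and $h'$,
$$d(j_h,j_{h'})\le\Delta(h,h').\tag{6}$$
To see this, consider a segment $h_1,i,h_2$ of a walk. If $h_1\ne h_2$, then $(j_{h_1},a_{ih_1})$ and $(j_{h_2},a_{ih_2})$ belong to $A_i$ and are compatible by (E1). Hence $d(j_{h_1},j_{h_2})\le a_{ih_1}+a_{ih_2}$. If $h_1=h_2$, the same inequality is trivial. Summing over the segments gives (6).

For every two types $i$ and $i'$, possibly equal, choose a class that minimizes $a_{ih}+a_{i'h}$ and call it a *pivot*. There are at most $k^2$ pivots. We claim that if $h$ is not a pivot, then
$$d(j_h,f)\le(1+\epsilon)\Delta(h,i)\qquad\text{for every }f\text{ in the support of }y_i.\tag{7}$$
A walk attaining $\Delta(h,i)$ has at least three edges, so it ends with a segment $i',h',i$. We may take $h'$ to be the pivot of $i$ and $i'$. Then $h'\ne h$. By (E1), (2) and (6),
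$$d(j_h,f)\le\langle f,j_h\rangle\le(1+\epsilon)\big(a_{ih'}+d(j_h,j_{h'})\big)\le(1+\epsilon)\big(a_{ih'}+\Delta(h,h')\big)\le(1+\epsilon)\Delta(h,i).$$

**Conclusion.** Let $\pi$ attain $\mathrm{ind}(\mathcal T)$, and let $h$ be a class that is not a pivot. By (6), (7) and $d(j_h,f)\le\langle f,j_h\rangle$, the distance from $j_h$ to each center of $S_\pi$ is at most $1+\epsilon$ times the corresponding offer. Hence $g_\pi(j_h)\le(1+\epsilon)^z\psi_h(\pi)$.

By (5), the pivots contribute at most $6k^3(G_\pi+Z)/Q\le\epsilon(G_\pi+Z)$ to the sum in (E3). Using (E2) as well,
$$G_\pi\le(1+\epsilon)^z\,\mathrm{ind}(\mathcal T)+2\epsilon(G_\pi+Z)\le(1+\epsilon)^z\rho_z(k)\big(\mathrm{val}(y)+\epsilon Z\big)+2\epsilon(G_\pi+Z).$$
Since $\rho_z(k)<3$ and $Z\le9V$, Lemma 3.3 gives $G_\pi\le(\rho_z(k)+O(\epsilon))\mathrm{opt}$. Some outcome of $S_\pi$ has $\mathrm{cost}_C$ at most $G_\pi$. The coreset property transfers this bound to $P$. ∎

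### 3.5 MapReduce algorithms for $k$-median and $k$-means

The complete algorithm computes $C$, builds $E$, and returns the solution contained in $E$ that minimizes $\mathrm{cost}_C$. It never constructs a template, and it does not need to know $\rho_z(k)$.

**Theorem 3.5.** *Let $K=(\log n)^{(k/\epsilon)^{O(1)}}$ and $0<\delta<1$. In every metric space, a $(\rho_z(k)+\epsilon)$-approximate solution can be computed with high probability in each of the following ways.*

*(a) By a protocol with $O(\log n)$ rounds and $LK$ words of communication.*

*(b) In $O(1/(\epsilon\delta^2))$ MapReduce rounds, with local memory $2^{(k/(\epsilon\delta))^{O(1)}}n^\delta$. For fixed $k$, $\epsilon$ and $\delta$, the aggregate memory is $O(n)$.*

*(c) In $O(1/(\epsilon\delta))$ streaming passes, with memory $2^{(k/(\epsilon\delta))^{O(1)}}n^\delta$.*

*(d) Sequentially in time $nK$, up to a factor polynomial in the bit length of a distance.*

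*Proof.* The ratio follows from Theorem 3.4 and the coreset property, after rescaling $\epsilon$. The final search examines at most $|E|^k\le K$ solutions. The samples of all guesses and iterations occupy $tK$ words. Together with $C$ they determine the priorities of every point, because Step 2 can be repeated deterministically.

(a) Take $t=2^{1/\epsilon}$, so that $T=O(\log n)$. In each iteration, the machines report their total priority in every family. The coordinator allots the draws to the machines, collects the samples and broadcasts them.

(b) Take $t=\max\{n^{\delta/3},2^{1/\epsilon}\}$, so that $T=O(1/(\epsilon\delta))$. Divide $P$ into parts of size $t^2K$, and arrange their reducers in a $t$-ary tree of depth $O(1/\delta)$. The coreset is merged up the tree, and broadcasts go down the tree. Samples are also merged upward: for each draw, a node chooses between its own draw and those of its children, in proportion to the total priorities. Each iteration takes $O(1/\delta)$ rounds and $O(t^2K)$ local memory. The stated bound follows from $(\log n)^q\le(q/\delta)^{O(q)}n^{\delta/3}$.

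(c) Use the same $t$. One pass computes $C$. Each iteration then takes one pass, by weighted reservoir sampling.

(d) Run the streaming algorithm with $t=2^{1/\epsilon}$. Each point is processed in time $K$ per pass, and each linear program has size $K$. ∎

## 4 A matching lower bound

We now turn an arbitrary template into a hard distribution of inputs. Fix $k\ge2$ and $1\le c<\rho_z(k)$. Choose a $k$-template $\mathcal T$ and a number $\gamma>0$ such that
$$\mathrm{ind}(\mathcal T)-\gamma>c\,\big(\mathrm{cor}(\mathcal T)+2\gamma\big).\tag{8}$$
By continuity and scaling, we may assume that the weights $\omega_h$ are integers. Constants in this section depend on $\mathcal T$ and $\gamma$.

**The metric space.** Let $N$ be large, and put $M=\lceil c_1\log N\rceil$ for a large constant $c_1$. A *site* is an element $(h,s)\in H\times[M]$, and its class is $h$. A *point of type $i$* is a function $f$, labelled by $i$, that assigns to each site of class $h$ a possible value of $X_{ih}$.

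Join each such point $f$ to each site $x$ by an edge of length $f(x)$. Let $\mathcal M$ be the shortest-path metric of this bipartite graph. It has $N^{O(1)}$ points. Hence a point is described by $O(\log N)$ bits, and the doubling dimension of $\mathcal M$ is $O(\log N)$.

**Random points.** In a *random point of type $i$*, the values at different sites are independent. The value at a site of class $h$ is distributed as $X_{ih}$.

A *correlated tuple* $(f_1,\dots,f_k)$ is also generated independently at each site. At a site of class $h$, take an optimal solution $(x_{iu})$ of (1). Choose $(i,u)$ with probability $x_{iu}$, and give $f_i$ the value $u$. For every $i'\ne i$, give $f_{i'}$ a value $u'$ with probability proportional to $\Pr[X_{i'h}=u']-x_{i'u'}$. Then each $f_i$, taken alone, is a random point of type $i$. Moreover, $\mathbb E\min_if_i(x)^z\le\phi_h$ at every site $x$ of class $h$.

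**The inputs.** An input contains $B\omega_h$ copies of each site of class $h$, where $B=\lceil c_2N/M\rceil$ for a large constant $c_2$. It also contains one point of type $i$ for each *slot* $(i,q)\in[k]\times[N]$. Thus $n=\Theta(N)$.

In a *null* input, all slots hold independent random points. An input *planted at $q$* is the same, except that the $k$ slots with index $q$ hold a correlated tuple.

The quantity
$$\bar c(S)=\frac1M\sum_{(h,s)}\omega_h\,d\big((h,s),S\big)^z$$
can be computed from $S$ without knowing the input. The diameter of $\mathcal M$ is $O(1)$, so the slots contribute $O(N)$ to the cost of any solution. If $c_2$ is large enough, then
$$\bar c(S)\le\mathrm{cost}_P(S)/(BM)\le\bar c(S)+\gamma.\tag{9}$$

**Lemma 4.1.** *With probability $1-o(1)$, every solution $S$ of a null input has $\bar c(S)\ge\mathrm{ind}(\mathcal T)-\gamma$. With probability $1-o(1)$, every $c$-approximate solution $S$ of a planted input has $\bar c(S)<\mathrm{ind}(\mathcal T)-\gamma$.*

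*Proof.* Consider a null input. Adding centers cannot increase $\bar c$, so it suffices to consider solutions $S$ given by $k$ distinct slots or sites. Fix such a choice. Its types and classes form a plan $\pi$.

Every path in the graph projects to a walk in the template with the same number of edges and no greater length. So, if $x$ is a site of class $h$, then:

* $d(x,x')\ge\Delta(h,h')$ for every site $x'\ne x$ of class $h'$;
* $d(x,f)\ge\min\{f(x),\Delta(h,i)\}$ for every point $f$ of type $i$.

For all but at most $k$ sites $x$, the value $d(x,S)^z$ is therefore at least a bounded random variable of mean $\psi_h(\pi)$. These variables are independent for different sites. By Hoeffding's inequality, $\bar c(S)<\mathrm{ind}(\mathcal T)-\gamma$ has probability $e^{-\Omega(M)}$. There are at most $(kN+M|H|)^k$ choices, so a union bound proves the first statement if $c_1$ is large enough.

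In a planted input, Hoeffding's inequality shows that the correlated tuple has $\bar c\le\mathrm{cor}(\mathcal T)+\gamma$ with probability $1-o(1)$. The second statement then follows from (8) and (9). ∎

We reduce from *$k$-party set disjointness*. Player $i$ holds a set $I_i\subseteq[N]$. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise disjoint. Distinguishing these cases with error bounded away from $1/2$ requires $\Omega(N/(k\log k))$ bits, even with a shared blackboard and public coins [7].

**Theorem 4.2.** *Fix $k\ge2$ and $c<\rho_z(k)$. A protocol for $L\ge k$ machines must communicate $\Omega(n)$ bits if it has either of the following guarantees.*

*(a) For every input and every partition, it returns a $c$-approximate solution with probability at least $2/3$.*

*(b) For every input, it returns a $c$-approximate solution with probability $1-o(1)$ when the points are placed on the machines independently and uniformly at random.*

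*Proof.* (a) For each $q\in[N]$, the players use public coins to draw a correlated tuple $(f_1^q,\dots,f_k^q)$ and independent random points $g_1^q,\dots,g_k^q$ of types $1,\dots,k$. Player $i$ simulates machine $i$. It fills slot $(i,q)$ with $f_i^q$ if $q\in I_i$, and with $g_i^q$ otherwise. The first machine also holds the sites.

If the sets are pairwise disjoint, at most one member of each tuple is used, and the input has exactly the null distribution. If $q$ lies in all the sets, the input is planted at $q$. The players simulate the protocol on the blackboard and evaluate $\bar c$ on its output. By Lemma 4.1, this solves disjointness with error $1/3+o(1)$.

(b) Divide the machines among the players, giving each at least $L/(2k)$ of them. Use public coins to place the slots and the copies of the sites at random. Call an index $q$ *split* if, for every $i$, slot $(i,q)$ lands on a machine of player $i$. Indices are split independently, each with probability at least $(2k)^{-k}$. With probability $1-o(1)$, there are at least $N'=\lfloor(2k)^{-k}N/2\rfloor$ split indices.

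Map $[N']$ to the split indices by a uniformly random public injection. Embed a disjointness instance on $[N']$ into these indices as in (a). Fill every other slot $(i,q)$ with $g_i^q$.

In the disjoint case, the input is null and is independent of its placement. In the intersecting case, it is planted at a uniformly random split index. Given the placement, each index is then chosen with probability at most $1/N'$. If the planted index were uniform and independent of the placement, this probability would be $1/N$. So the failure probability of the protocol grows by a factor of at most $N/N'=O(1)$, and it remains $o(1)$. The protocol therefore needs $\Omega(N')=\Omega(n)$ bits. ∎

In particular, an $R$-pass streaming algorithm with ratio $c<\rho_z(k)$ needs $\Omega(n/R)$ bits of memory. The hard space has doubling dimension $D=O(\log N)$, so the lower bound is also $2^{\Omega(D)}$. This form remains true when $n$ is much larger than $2^D$, because increasing $B$ does not affect the proof of (a).

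Together, the two bounds show that small templates determine the threshold.

**Corollary 4.3.** *Let $\rho'$ be the supremum of $\mathrm{ind}/\mathrm{cor}$ over $k$-templates with $Q=O((k/\epsilon)^4)$ classes and at most $\lambda=O(1/\epsilon)$ values per entry. Then $\rho'\le\rho_z(k)\le\rho'+O(\epsilon)$. Consequently, $\rho_z(k)$ is computable to any precision.*

*Proof.* The proof of Theorem 3.4 uses only templates of this size. So the protocol of Theorem 3.5(a) has ratio $\rho'+O(\epsilon)$. On the inputs of this section, with $L=k$, it communicates $o(n)$ bits. By Theorem 4.2, its ratio is at least $\rho_z(k)$.

For rational $r$, the assertion $\rho'>r$ is a first-order sentence over the reals, and is therefore decidable. Binary search then approximates $\rho'$. ∎

## 5 Conclusions

For every fixed number of centers, we have determined the best accuracy that short summaries can provide for $k$-median and $k$-means in general metric spaces. One message per machine gives ratios $2$ and $4$. A constant number of rounds brings them arbitrarily close to $\rho_1(k)$ and $\rho_2(k)$. Any further improvement requires communication exponential in the doubling dimension, and linear in the input size in the worst case.

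Two questions remain. We know of no template with a larger gap than the one with two types in Lemma 2.4, so the thresholds may equal $3/2$ and $5/2$ for every $k\ge2$. It is also open whether they can be reached with summaries of size polynomial in $k$.
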